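# Intervention Target Estimation with Latent Variables in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computational cost of locating unknown soft intervention targets when some variables are latent. Existing test-based methods clear a variable by finding a conditioning set that makes it invariant, and this search can take exponential time even when there is one target with one confounder. We show that the search can be skipped. If every effective target has at most $d$ parents and spouses, then the effective targets are determined by tests on at most $d+2$ variables. A minimum-cut algorithm recovers them from $O(p^{d+2})$ such tests, where $p$ is the number of observed variables. The model need not be linear, and the number of targets, the number of latent variables, and the degrees of all other nodes are unrestricted. The size $d+2$ cannot be lowered. For fixed $d$, the number of tests is of optimal order among tests of bounded size, and within a factor $O(p)$ of optimal among all tests. Finally, in faithful linear Gaussian models, locating a single target is NP-hard without a bound on $d$, and finding the only spouse of a known target is NP-hard even for $d=1$. Hence, the targets can be learned efficiently in models where not even their neighbors can.

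## 1 INTRODUCTION

A fault in a cloud service, or a drug applied to a cell, changes a few causal mechanisms. The change then spreads to everything downstream. Given data from before and after, one wants to know where it started. The rest of the causal graph is often of little interest, and it may be large, dense, and only partly observed.

With latent variables, independence and invariance tests identify the targets up to a superset [Jaber et al., 2020]. Varıcı et al. [2022] call this superset the *effective intervention targets*, and they ask whether it can be learned efficiently without learning the graph. Their algorithm for linear models, PreDITEr, finds the set $S_\Delta$ of nodes whose diagonal precision entries change and then examines all $2^{|S_\Delta|}$ subsets. It is meant to scale whenever the targets have few parents and spouses. However, $S_\Delta$ extends along bidirected paths. A single target with a single spouse can already put every observed node in $S_\Delta$ (Example 1). The following question therefore remains: **is sparsity at the targets alone enough to find them in polynomial time?**

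**Contributions.** We show that it is, with no assumption on the form of the mechanisms. Let $d$ bound the number of parents and spouses of each effective target.

- We characterize the effective targets by a vertex-cut condition that uses only tests on at most $d+2$ variables (Theorem 1). The resulting algorithm performs at most $2p^{d+2}$ tests. In Gaussian models with a fixed margin, its sample size grows as $(d+2)\log p$ (Theorem 2).
- No method that exhibits an invariant conditioning set for each non-target can do this. Such a method needs $\Omega(2^p)$ tests already for $d=1$ (Proposition 1).
- Tests on $d+1$ variables do not suffice. For fixed $d$, any algorithm needs $\Omega(p^{d+2})$ tests of bounded size, or $\Omega(p^{d+1})$ tests of arbitrary size (Theorem 3).
- Even from exact covariance matrices, it is NP-hard to locate one target when $d$ is unbounded, and NP-hard to find the parents and spouses of one target when $d=1$ (Theorem 4).

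Varıcı et al. [2022] pose two estimation problems: finding the targets, and finding their parents and spouses. Our results show that, under the same sparsity condition, the first is polynomial and the second is NP-hard.

The other closest study is that of Claassen et al. [2013]. Their FCI+ algorithm learns the whole equivalence class with $O(p^{2D+4})$ tests when *every* node has degree at most $D$. In our setting, this would bound the number of targets, their numbers of children, and the degree of every non-target. We need none of these bounds.

## 2 RELATED WORK

**Estimating unknown intervention targets.** Varıcı et al. [2021] use precision differences in causally sufficient linear models. With latent variables, Jaber et al. [2020] and Mooij et al. [2020] obtain the targets while learning the graph. Like PreDITEr, they clear a node by finding a separating set. Yang et al. [2024] and Rahman et al. [2026] use information beyond independence tests among the observed variables to shrink the set of candidates. Their results concern which set is identifiable, whereas ours concern the cost of computing it.

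**Efficient and local structure learning.** Local methods for latent variable models run a structure learner inside Markov blankets [Xie et al., 2024, Li et al., 2026, Liu et al., 2026]. Their cost is governed by the blanket size, which in our setting can be $p$. For causally sufficient models, Franquesa Monés et al. [2026] bound the number of tests from above and below in terms of the largest undirected clique of the essential graph.

**Low-order tests.** Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] describe what small conditioning sets reveal about a DAG. We borrow two inference rules. The rule that excludes a parent is Lemma 1 of Wienöbst and Liśkiewicz [2020]. The rule that excludes a descendant is a version of a standard non-ancestor rule; see Claassen et al. [2013, Lemma 2] and Chen et al. [2021]. The new ingredients are the screening lemma and the cut characterization in Section 5.1.

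**Hardness of invariance search.** Gu et al. [2025] prove that finding a prediction-invariant set is NP-hard, even under a uniqueness condition. Like them, we use the theorem of Valiant and Vazirani [1986]. Our instances are in addition faithful causal models in which a single noise variance changes.

## 3 PRELIMINARIES

Let $\mathcal D$ be a causal DAG with observed nodes $\mathbf V$ and latent nodes $\mathbf L$, and let $p=|\mathbf V|\ge 2$. We compare two settings whose mechanisms differ at an unknown set $\mathbf I$ of nodes. More settings can be treated pair by pair.

**The $\mathcal I$-MAG.** Following Jaber et al. [2020], add a node $F$ with an edge into each node of $\mathbf I$. Let $\mathcal M$ be the maximal ancestral graph (MAG) of the resulting DAG over $\mathbf V\cup\{F\}$. It has directed and bidirected edges, and all edges at $F$ point out of $F$.

For $x\in\mathbf V$, we write $\mathsf{pa}(x)$, $\mathsf{sp}(x)$, $\mathsf{an}(x)$ and $\mathsf{de}(x)$ for the parents, spouses (bidirected neighbors), ancestors and descendants of $x$ in $\mathcal M$ *that lie in $\mathbf V$*. The last two sets contain $x$. We set $\mathsf{ps}(x)=\mathsf{pa}(x)\cup\mathsf{sp}(x)$. The words *earliest* and *latest* refer to a fixed topological order. We use two properties of MAGs [Richardson and Spirtes, 2002].

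- **(M1)** No node is an ancestor of one of its parents or spouses.
- **(M2)** If every interior node of a path is a collider and an ancestor of an endpoint, then the endpoints are adjacent.

**Separation.** A walk is *open* given $S\subseteq\mathbf V$ if its interior nodes lie in $\mathbf V$, its colliders lie in $\mathsf{an}(S)$, and its non-colliders lie outside $S$. Let $t\in\mathbf V\cup\{F\}$ and $v\in\mathbf V$ be outside $S$. We write $t\not\perp v\mid S$ if an open walk joins them, and $t\perp v\mid S$ otherwise. In particular, $v\not\perp v\mid S$.

This is m-separation in $\mathcal M$, with $F$ conditioned on whenever it is not an endpoint. We use two standard facts. An open walk can be shortened to an open path. Every node of an open path is an ancestor of an endpoint or of $S$.

**Tests.** An *independence test* asks whether $X_u$ and $X_v$ are independent given $X_S$ in the first setting. An *invariance test* asks whether the law of $X_v$ given $X_S$ is the same in both settings. By the Markov property, the answer is yes if $u\perp v\mid S$ or $F\perp v\mid S$, respectively. The *size* of a test is the number of observed variables it involves.

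## 4 PROBLEM STATEMENT

The effective intervention targets are the children of $F$:
$$\mathbf K=\{v\in\mathbf V: F\to v\text{ in }\mathcal M\}.$$
This set contains $\mathbf I\cap\mathbf V$. From now on, *target* means a member of $\mathbf K$. The goal is to recover $\mathbf K$, given a number $d$ for which the following assumptions hold.

**Assumption 1 (Sparsity at the targets).** $|\mathsf{ps}(k)|\le d$ for every $k\in\mathbf K$.

**Assumption 2 (Low-order faithfulness).** A test of size at most $d+2$ has answer yes only if the corresponding separation holds.

We call a model *faithful* if the second condition holds for tests of every size. Almost all linear Gaussian models are faithful (Section B).

In a Gaussian model with covariance matrices $\Sigma^{(1)}$ and $\Sigma^{(2)}$, put
$$\Theta_A^{(e)}=(\Sigma^{(e)}_{A,A})^{-1},\qquad \Delta_A=\Theta^{(1)}_A-\Theta^{(2)}_A .$$
We test $u\perp v\mid A\setminus\{u,v\}$ by checking whether $[\Theta^{(1)}_A]_{u,v}=0$. As in Varıcı et al. [2022], we test $F\perp v\mid A\setminus\{v\}$ by checking whether $[\Delta_A]_{v,v}=0$.

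## 5 MAIN RESULTS AND ALGORITHM

**Overview.** Every non-target is separated from $F$ by some set, but that set can be large and well hidden.

**Example 1.** Let $\mathbf V=\{k,u,v\}\cup N$, where $N\neq\emptyset$ is split into two parts $P$ and $Q$. The edges are
$$F\to k\leftrightarrow u,\qquad k\to v\leftarrow u,\qquad u\leftarrow j\to v\ \ (j\in P),\qquad u\leftrightarrow j\leftrightarrow v\ \ (j\in Q).$$
Here $\mathbf K=\{k\}$ and $d=1$. The only set that separates $F$ from $v$ is $\{k,u\}\cup P$. If $Q\ne\emptyset$, then $S_\Delta=\mathbf V$ for generic parameters.

We clear such a node indirectly. If it were a target, it would have at most $d$ parents and spouses. We use small tests to show that more than $d$ disjoint routes lead into it.

### 5.1 THEORETICAL RESULTS

We start with three elementary rules.

**Lemma 1.**

*(a) If $t\not\perp y\mid S$ and a directed path from $y$ to $x$ avoids $S$, then $t\not\perp x\mid S$.*

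*(b) If $t\perp u\mid S$, $t\not\perp x\mid S$ and $u\not\perp x\mid S$, then no node of $S\cup\{u\}$ is a descendant of $x$.*

*(c) Let $\mathsf{pa}(x)\subseteq S\subseteq\mathsf{an}(x)\setminus\{x\}$. Then $t\perp x\mid S$ for all $t\in\mathsf{an}(x)\setminus(S\cup\{x\})$. If $x\notin\mathbf K$, then also $F\perp x\mid S$.*

Rules (a) and (b) lead to two objects that can be computed from tests of size at most $d+2$.

**Definition 1 (Candidate graph).** The directed graph $\mathcal H$ on $\mathbf V$ has an arc $y\Rightarrow x$ for each $y\ne x$, unless there are $t\in\mathbf V$ and $S\subseteq\mathbf V\setminus\{t,x,y\}$ with $|S|\le d$ such that
$$t\perp x\mid S\qquad\text{and}\qquad t\not\perp y\mid S .$$
The choice $t=y$ is allowed.

**Definition 2 (Witnesses).** The set $\mathbf B(x)$ of *witnesses* for $x$ is the union of the sets $S\cup\{u\}$, taken over all $t\in\mathbf V\cup\{F\}$, $u\in\mathbf V$ and $S\subseteq\mathbf V\setminus\{t,u,x\}$ with $|S|\le d$ such that
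$$t\perp u\mid S,\qquad t\not\perp x\mid S,\qquad u\not\perp x\mid S .$$

By Lemma 1(a), every directed edge of $\mathcal M$ within $\mathbf V$ is an arc of $\mathcal H$. By Lemma 1(b), no witness for $x$ is a descendant of $x$. The graph $\mathcal H$ can also have many false arcs, including arcs into targets. The next lemma keeps them under control.

**Lemma 2 (Screening).** *Let $x\in\mathbf V$ and $y\in\mathbf V\setminus(\mathsf{ps}(x)\cup\mathsf{de}(x))$. There are a set $S$ with $\mathsf{pa}(x)\subseteq S\subseteq\mathsf{ps}(x)$ and a node $t\in\mathbf V\setminus S$ such that $t\perp x\mid S$ and $t\not\perp y\mid S$.*

Without latent variables, one can take $t=y$. With them, $x$ and $y$ may have no small separating set. The lemma says that some third node then tells them apart.

**Theorem 1 (Cut characterization).** *Under Assumption 1, a node $x\in\mathbf V$ belongs to $\mathbf K$ if and only if both of the following hold.*

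- **(C1)** *$F\not\perp x\mid S$ for every $S\subseteq\mathbf V\setminus\{x\}$ with $|S|\le d+1$.*
- **(C2)** *Some set $T\subseteq\mathbf V\setminus\{x\}$ with $|T|\le d$ meets every directed path of $\mathcal H$ from $\mathbf B(x)$ to $x$.*

In (C2), the set $T$ may meet a path at its first node. For a target, Lemma 2 shows that $T=\mathsf{ps}(x)$ works. The main difficulty is the converse, since nothing is assumed about the degree of a non-target. Its proof uses the sparsity of the targets upstream of $x$.

### 5.2 LEARNING ALGORITHM

By Menger's theorem, (C2) fails exactly when $\mathcal H$ has $d+1$ paths from $\mathbf B(x)$ to $x$ that pairwise share only $x$. This can be decided by a maximum flow computation.

**Algorithm 1 (Witness Cut)**

1. Perform all independence and invariance tests of size at most $d+2$.
2. Construct $\mathcal H$ and the sets $\mathbf B(x)$.
3. Discard each $x$ that is invariant given some set of at most $d+1$ nodes.
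4. Discard each $x$ for which $\mathcal H$ has $d+1$ paths from $\mathbf B(x)$ to $x$ that pairwise share only $x$.
5. Return the remaining nodes.

In Example 1, the marginal separations $k\perp j$ for $j\in N$ and $F\perp u$ make $k$ and $u$ witnesses for $v$. The two arcs $k\Rightarrow v$ and $u\Rightarrow v$ then clear $v$. The set $P$ is never found.

**Theorem 2.**

*(i) Under Assumptions 1 and 2, Algorithm 1 with exact tests returns $\mathbf K$. It uses at most $2p^{d+2}$ tests and $O((d+1)p^{d+3})$ further operations.*

*(ii) Let Assumption 1 hold in a centered Gaussian model. Let $\lambda,\gamma>0$ with $\lambda\gamma\le1$. Suppose that for all $|A|\le d+2$ we have $\Sigma^{(e)}_{A,A}\succeq\lambda I$ for $e=1,2$, and that each entry $[\Theta^{(1)}_A]_{u,v}$ with $u\neq v$ or $[\Delta_A]_{v,v}$ whose separation fails has absolute value at least $\gamma$. Perform the tests by thresholding the plug-in estimates at $\gamma/2$. With*
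$$m\ \ge\ \frac{3200}{\lambda^2\gamma^2}\Big((d+2)\log p+\log\frac4\delta\Big)$$
*independent samples per setting, Algorithm 1 returns $\mathbf K$ with probability at least $1-\delta$.*

The margin $\gamma$ concerns only marginals of size at most $d+2$, and the full precision difference need not be sparse. Section A gives a variant for the case where only some targets satisfy the degree bound.

## 6 LOWER BOUNDS

In Sections 6.1 and 6.2, an algorithm sees a faithful model only through exact tests. It may be adaptive and randomized. It makes at most $q$ tests and must succeed with probability at least $2/3$ on every model considered.

### 6.1 COMPARISON TO THE RELATED WORK

**Proposition 1.** *On the models of Example 1, any algorithm that outputs a set $S$ with $F\perp v\mid S$ has $q\ge\frac23\,2^{p-3}-1$. The same holds for any algorithm that outputs the Markov equivalence class of $\mathcal M$. Both bounds hold even if $\mathbf K$, $\mathsf{ps}(k)$ and the observational equivalence class are given.*

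Thus, no change in the search order can make PreDITEr, or a learner of the full equivalence class, polynomial under Assumption 1. On these models, Algorithm 1 uses $O(p^3)$ tests of size at most three.

Adding the edge $F\to v$ to Example 1 changes the answer to only one test. Hence, some prior restriction such as Assumption 1 is needed.

### 6.2 NUMBER AND SIZE OF TESTS

**Theorem 3.** *Let $d\ge1$ and $p\ge d+3$. Consider an algorithm that recovers $\mathbf K$ in all faithful linear Gaussian models satisfying Assumption 1.*

*(i) If all of its tests have size at most $r$, then $r\ge d+2$ and*
$$q\ \ge\ \binom{r}{d+2}^{-1}\left(\frac23\binom p{d+2}-1\right).$$

*(ii) With no restriction on the size of the tests,*
$$q\ \ge\ 2^{-d-6}\left(\frac23\binom p{d+1}-1\right).$$

### 6.3 LINEAR GAUSSIAN MODELS

An algorithm for linear models can do more than test for zeros. For instance, it can use the rank of $\Sigma^{(2)}-\Sigma^{(1)}$. The next result applies to all algorithms.

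**Theorem 4.** *Let the input be the exact integer covariance matrices of a faithful linear Gaussian model with latent variables. Suppose that $|\mathbf K|=1$ and that the two settings differ only in the noise variance of the target. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves either of the following problems.*

*(i) Find the target, given that it is one of two specified nodes.*

*(ii) Find $\mathsf{ps}(k)$, given the target $k$ and the promise that $|\mathsf{ps}(k)|=1$.*

## 7 CONCLUSION

Sparsity at the targets is enough to find them in polynomial time, however dense or confounded the rest of the model is. This holds although invariant sets, the equivalence class, and the neighbors of the targets all remain intractable.

The results have some limitations. The bound $d$ refers to the $\mathcal I$-MAG, where inducing paths can add neighbors. Selection bias is not covered. Unlike PreDITEr, Algorithm 1 relies on faithfulness for small observational independence tests. The reduction in Theorem 4 uses large weights, so it does not address models with a large margin. We have not run experiments. For tests of unrestricted size, a factor of $p$ remains between our upper and lower bounds.

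## References

W. Chen, M. Drton, and A. Shojaie. Definite non-ancestral relations and structure learning. arXiv:2105.10350, 2021.

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *Proc. UAI*, 2013.

T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. In *Proc. NeurIPS*, 2020.

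M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. In *Proc. NeurIPS*, 2023.

Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang, and F. Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.

X. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, K. Zhang, and R. Cai. Local causal discovery from multiple interventional datasets with latent variables. arXiv:2612.10686, 2026.

J. M. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *Journal of Machine Learning Research*, 21(99):1–108, 2020.

M. M. Rahman, K. Lee, Z. Jiang, P. Jonnalagedda, R. Guo, and M. Kocaoglu. Beyond conditional independence: Root cause analysis with deep causal models. arXiv:2609.36771, 2026.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.

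L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Scalable intervention target estimation in linear models. In *Proc. NeurIPS*, 2021.

B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Intervention target estimation in the presence of latent variables. In *Proc. UAI*, 2022.

M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. In *Proc. AAAI*, 2020.

F. Xie, Z. Li, P. Wu, Y. Zeng, C. Liu, and Z. Geng. Local causal structure learning in the presence of latent variables. In *Proc. ICML*, 2024.

Y. Yang, S. Salehkaleybar, and N. Kiyavash. Learning unknown intervention targets in structural causal models from heterogeneous data. In *Proc. AISTATS*, 2024.

# Supplementary Material

## A WHEN ONLY SOME TARGETS ARE SPARSE

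A node of $\mathbf K\setminus\mathbf I$ may have many parents even if the nodes of $\mathbf I$ have few. If $\mathbf K$ is small, this causes no harm.

**Proposition 2.** *Drop Assumption 1, and suppose that $|\mathbf K|\le\kappa$. Allow conditioning sets of size up to $d+\kappa$ in Definitions 1 and 2 and in (C1), but keep $|T|\le d$ in (C2). The set $\hat{\mathbf K}$ of nodes satisfying (C1) and (C2) then obeys*
$$\{k\in\mathbf K:|\mathsf{ps}(k)|\le d\}\ \subseteq\ \hat{\mathbf K}\ \subseteq\ \mathbf K .$$

In particular, if the nodes of $\mathbf I$ are observed and have at most $d$ parents and spouses each, then $\mathbf I\subseteq\hat{\mathbf K}\subseteq\mathbf K$.

## B TECHNICAL PROOFS

**Proof of Lemma 1.** (a) Append the directed path to an open walk from $t$ to $y$. Every new interior node is a non-collider outside $S$.

(b) Suppose that $x\in\mathsf{an}(S)$. Join an open walk from $t$ to $x$ with an open walk from $x$ to $u$. Since $x\in\mathsf{an}(S)\setminus S$, the result is open whether or not $x$ is a collider. This contradicts $t\perp u\mid S$. If instead $x\in\mathsf{an}(u)\setminus\mathsf{an}(S)$, a directed path from $x$ to $u$ avoids $S$, and (a) gives the same contradiction.

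(c) Suppose that an open path runs from $x$ to $t$, or to $F$ when $x\notin\mathbf K$. Its second node is not $F$. Nor is it in $\mathsf{pa}(x)$, since it would then be an interior non-collider in $S$. So the first edge has an arrowhead at a child or spouse of $x$. By (M1), no descendant of that node lies in $\mathsf{an}(x)\supseteq\mathsf{an}(S)$. None of these descendants can be a collider, so the path is directed from its second node on. It therefore ends outside $\mathsf{an}(x)\cup\{F\}$, a contradiction. ■

**Proof of Lemma 2.** Put $Z=\mathsf{pa}(x)$. Let $t_0$ be the earliest node of $\mathbf V\setminus\mathsf{ps}(x)$ that has a directed path to $y$ avoiding $Z$. Such a node exists because $y$ qualifies. Since $y\notin\mathsf{de}(x)$, we have $t_0\notin\mathsf{de}(x)$. Thus $t_0$ is distinct from $x$ and not adjacent to it.

Put $W=\mathsf{sp}(x)\cap\mathsf{an}(t_0)$. A proper ancestor of $t_0$ outside $\mathsf{an}(Z)$ has a directed path to $y$ avoiding $Z$. By the choice of $t_0$, it lies in $W$. Hence
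$$\mathsf{an}(x)\cup\mathsf{an}(t_0)=\{x,t_0\}\cup W\cup\mathsf{an}(Z).\tag{1}$$

Suppose first that $t_0\perp x\mid Z\cup W$. The directed path from $t_0$ to $y$ avoids $Z$ by choice and avoids $W$ by acyclicity. So we can take $t=t_0$ and $S=Z\cup W$.

Otherwise, let $\pi$ be an open path from $x$ to $t_0$ given $Z\cup W$. All of its nodes lie in the set (1). Since its endpoints are not adjacent, (M2) shows that $\pi$ has an interior non-collider $t$. This node is outside $Z\cup W$, so $t\in\mathsf{an}(Z)\setminus Z$. Lemma 1(c) gives $t\perp x\mid Z$.

Follow $\pi$ from $t$ toward $t_0$, and stop at the first node $w\in W\cup\{t_0\}$. By (1), the interior nodes of this subpath lie in $\mathsf{an}(Z)$. Its non-colliders are outside $Z$. Hence $t\not\perp w\mid Z$.

Finally, $w$ has a directed path to $y$ that avoids $Z$. For $w=t_0$, this holds by choice. For $w\in W$, it holds because a spouse of $x$ has no descendant in $Z$. Lemma 1(a) gives $t\not\perp y\mid Z$, so we can take $S=Z$. ■

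**Proof of Theorem 1.** ($\Rightarrow$) Let $x\in\mathbf K$. The edge $F\to x$ gives (C1). For (C2), take $T=\mathsf{ps}(x)$. Suppose that a path
$$y_0\Rightarrow y_1\Rightarrow\dots\Rightarrow y_n=x,\qquad y_0\in\mathbf B(x),$$
avoids $T$. By Lemma 1(b), $y_0\notin\mathsf{de}(x)$. Lemma 2 gives $S\subseteq T$ and $t$ with $t\not\perp y_0\mid S$ and $t\perp y_n\mid S$. Hence, for some $i$, we have $t\not\perp y_i\mid S$ and $t\perp y_{i+1}\mid S$. Since $|S|\le d$, the arc $y_i\Rightarrow y_{i+1}$ is not in $\mathcal H$, a contradiction.

($\Leftarrow$) Suppose that $x\notin\mathbf K$ satisfies (C1), and satisfies (C2) with a set $T$. Let $C\subseteq\mathbf V$ be the set of nodes that have a directed path to $x$ in $\mathcal M$ avoiding $T$. Such a path lies inside $C$, and it is also a path of $\mathcal H$. Therefore
$$C\cap\mathbf B(x)=\emptyset.\tag{2}$$
We use two observations.

- **(O1)** If $u\in\mathsf{an}(x)$ and $S$ consists of spouses and proper ancestors of $u$, then $x\notin S$ and $u\not\perp x\mid S$. Indeed, $S$ contains no descendant of $u$, by (M1).
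- **(O2)** If $y\in\mathsf{an}(x)\setminus\mathbf K$, $\mathsf{pa}(y)\subseteq S\subseteq\mathsf{an}(y)\setminus\{y\}$ and $|S|\le d$, then $S\cup\{y\}\subseteq\mathbf B(x)$. Indeed, $F\perp y\mid S$ by Lemma 1(c), $y\not\perp x\mid S$ by (O1), and $F\not\perp x\mid S$ by (C1).

The earliest node $y$ of $C$ has $\mathsf{pa}(y)\subseteq T$. By (O2) and (2), it must be a target. We may therefore define $k$ to be the *latest target in $\mathsf{an}(x)$ for which $\{k\}\cup\mathsf{pa}(k)$ meets $C$*. Fix a node $c$ in this intersection, and put
$$S^*=\{k\}\cup\mathsf{ps}(k),\qquad J=(\mathsf{de}(k)\cap\mathsf{an}(x))\setminus\{k\}.$$
Then $x\in J$, $J\cap S^*=\emptyset$ and $|S^*|\le d+1$. We show in four steps that $F\perp x\mid S^*$, which contradicts (C1).

*Step 1: $J$ contains no target.* Suppose that $k'\in J\cap\mathbf K$. Since $k'$ is later than $k$, the set $\{k'\}\cup\mathsf{pa}(k')$ misses $C$. Put $S=\mathsf{pa}(k')$, so that $|S|\le d$. The node $c$ is an ancestor of $k'$ outside $S\cup\{k'\}$, so Lemma 1(c) gives $k'\perp c\mid S$. A directed path from $c$ to $x$ inside $C$ gives $c\not\perp x\mid S$. By (O1), $k'\not\perp x\mid S$. Hence $c\in\mathbf B(x)$, contradicting (2).

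*Step 2: $\mathsf{pa}(j)\subseteq J\cup S^*$ for every $j\in J$.* Suppose that $z\in\mathsf{pa}(j)\setminus(J\cup S^*)$. Since $z\in\mathsf{an}(x)$, we have $z\notin\mathsf{de}(k)\cup\mathsf{ps}(k)$. Lemma 2, applied to $k$ and $z$, gives $t$ and $S$ with
$$\mathsf{pa}(k)\subseteq S\subseteq\mathsf{ps}(k),\qquad t\perp k\mid S,\qquad t\not\perp z\mid S.$$
A directed path $z\to j\to\dots\to x$ stays in $J$ after its first node, so it avoids $S$. Lemma 1(a) gives $t\not\perp x\mid S$. By (O1), $k\not\perp x\mid S$. Hence $c\in S\cup\{k\}\subseteq\mathbf B(x)$, contradicting (2).

*Step 3: $S^*\subseteq\mathsf{an}(j)$ for every $j\in J$.* Let $y$ be the earliest node of $J\cap\mathsf{an}(j)$. It has no parent in $J$. By Step 2, the set $S=\mathsf{pa}(y)\cup\{c\}$ is contained in $S^*$. It consists of proper ancestors of $y$, and $y\notin\mathbf K$ by Step 1. If $|S|\le d$, then (O2) gives $c\in\mathbf B(x)$, contradicting (2). Therefore $|S|\ge d+1$, so $S^*=S\subseteq\mathsf{an}(j)$.

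*Step 4: $F\perp x\mid S^*$.* Suppose that an open path runs from $x$ to $F$ given $S^*$. By Step 3, $S^*\subseteq\mathsf{an}(x)$, so all of its nodes lie in $\mathsf{an}(x)\cup\{F\}$. Let $z$ be its first node outside $J$, and let $j\in J$ be the preceding node. By Step 1, $z\ne F$, so $z\in\mathsf{an}(x)\setminus J$.

By Step 2, a directed path from $z$ to $x$ enters $J$ from a node of $S^*$. Thus $z\in\mathsf{an}(S^*)\subseteq\mathsf{an}(j)$, by Step 3. By (M1), the edge between $z$ and $j$ must be $z\to j$. Step 2 then gives $z\in S^*$. So $z$ is a non-collider in the conditioning set, and the path is not open. ■

**Proof of Proposition 2.** The first half of the proof of Theorem 1 applies unchanged to each target with $|\mathsf{ps}(x)|\le d$. For the other inclusion, suppose that $x\in\hat{\mathbf K}\setminus\mathbf K$, and define $C$ as above. The earliest node $y$ of $C\setminus\mathbf K$ has $\mathsf{pa}(y)\subseteq T\cup\mathbf K$. Observation (O2) now holds for sets of size up to $d+\kappa$. It gives $y\in\mathbf B(x)$, contradicting (2). ■

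**Proof of Theorem 2.** (i) Correctness follows from Theorem 1 and Menger's theorem. A set with fewer than $p$ elements has at most $p^s$ subsets of size at most $s$. So there are at most $p\cdot p^{d+1}$ invariance tests and at most $p^2\cdot p^d$ independence tests.

To construct $\mathcal H$ and the witness sets, compare each separation found with each of the $p$ nodes, at a cost of $O(d+1)$ per comparison. For each $x$, line 4 needs at most $d+1$ augmenting paths in a network with $O(p^2)$ arcs.

(ii) Let $G$ be an $m\times n$ matrix of independent standard Gaussians, with $n\le m$. With probability at least $1-2e^{-\tau^2/2}$, all singular values of $G$ lie within $\sqrt n+\tau$ of $\sqrt m$ [Davidson and Szarek, 2001, Theorem II.13].

Take $\tau^2=2\log(4p^{d+2}/\delta)$, which is at least $d+2$, and put $\varepsilon=\lambda\gamma/20$. The bound on $m$ gives $(\sqrt{d+2}+\tau)/\sqrt m\le\varepsilon$. Apply the singular value bound to the whitened samples of $X_A$, for both settings and all nonempty $A$ with $|A|\le d+2$. There are at most $2p^{d+2}$ cases. With probability at least $1-\delta$, in every case
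$$\|\hat\Theta^{(e)}_A-\Theta^{(e)}_A\|_2\le\frac{(1-\varepsilon)^{-2}-1}{\lambda}\le\frac{4\varepsilon}\lambda=\frac\gamma5 .$$
Each test statistic then has error at most $2\gamma/5$, so every test is answered correctly. ■

**Realizing the graphs in the lower bounds.** Each graph below is ancestral, and each of its nonadjacent pairs has a separating set. So it is a MAG. Replacing each bidirected edge by a latent common parent gives a DAG whose MAG is the original graph [Richardson and Spirtes, 2002]. We take $\mathbf I=\mathbf K$.

Almost all linear Gaussian parameters on a DAG give a faithful model, even if only noise variances change. For independence tests, this is Theorem 3.2 of Spirtes et al. [2000].

For an invariance test on $A=S\cup\{v\}$, suppose that a d-connecting path to $v$ starts with $F\to i$. Let $a$ be the vector of total effects of $X_i$ on $X_A$. The derivative of $[\Theta_A]_{v,v}$ in the noise variance of $i$ is $-[\Theta_Aa]_v^2$. Split off part of that noise as an extra Gaussian parent of $i$. The coefficient of $X_v$ in the regression of this parent on $X_A$ is a multiple of $[\Theta_Aa]_v$, and it is generically nonzero by the same theorem. Hence $[\Delta_A]_{v,v}$ is a nonzero rational function of the parameters.

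**Proof of Proposition 1.** Suppose that $F\perp v\mid S$. The path $F\to k\to v$ forces $k\in S$. The path $F\to k\leftrightarrow u\to v$ then forces $u\in S$. Each remaining path has the form $F,k,u,j,v$ with $j\in N$. It is blocked exactly when $j\in P\cap S$ or $j\in Q\setminus S$. So $\{k,u\}\cup P$ is the unique separating set.

No other test depends on $P$. To see this, note that $v$ is adjacent to all other nodes of $\mathbf V$, so only pairs not containing $v$ remain. Deleting $v$ leaves a tree in which every interior node of a path is a collider in $\{k,u\}$. If $v\in S$, all of these paths are open. If $v\notin S$, all paths through $v$ are blocked, and a path of the tree is open exactly when its interior lies in $S$. The same description holds if the edge $F\to v$ is added.

Choose $P\subseteq N$ uniformly, and fix the algorithm's random bits. Run the algorithm with the answer no to every test of $F$ against $v$. This run names at most $q$ conditioning sets for $v$ and one output. The real run can succeed only if one of these equals $\{k,u\}\cup P$. This has probability at most $(q+1)2^{-(p-3)}$.

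The equivalence class of $\mathcal M$ determines the separating set, so the bound applies to it too. The extra information in the statement does not depend on $P$. ■

**Proof of Theorem 3.** In each part, we construct a random model in which $\mathbf K$ is uniform over $n$ possibilities, and each fixed admissible test has answer yes with probability at most $\eta$. Fix the algorithm's random bits, and run it with the answer no to every test. The real run departs from this run with probability at most $q\eta$. The output of this run is correct with probability at most $1/n$. Hence
$$q\eta+1/n\ge2/3.\tag{3}$$

(i) Choose a set $Z$ of $d$ nodes and two further nodes $k,k'$ uniformly. Take a complete DAG on $\mathbf V$ whose order starts with $Z,k,k'$, and delete the edge $k\to k'$. Let $\mathbf K=Z\cup\{k,k'\}$. Assumption 1 holds.

Separating $k$ from $k'$ requires conditioning on $Z$. Separating $F$ from a non-target requires conditioning on $\mathbf K$. All other pairs are adjacent. So a test with answer yes involves every node of $\mathbf K$. We can take $n=\binom p{d+2}$ and $\eta=\binom r{d+2}/n$. If $r\le d+1$, then $\eta=0$ and (3) fails. Otherwise, (3) gives the stated bound.

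(ii) Choose a set $Z$ of $d-1$ nodes and three further nodes $k,k',u$ uniformly. Put each remaining node in $Q$ or in $Y$ by an independent fair coin. The edges are as follows.

- $Z$ is a complete DAG, and each node of $Z$ is a parent of every node of $\mathbf V\setminus Z$.
- $k'\to u\leftrightarrow k$.
- Both $k$ and $k'$ are parents of every node of $Q\cup Y$.
- $u$ is a parent of every node of $Y$ and a spouse of every node of $Q$.
- Any two nodes of $Q\cup Y$ are spouses.
- The children of $F$ are $\mathbf K=Z\cup\{k,k'\}$.

This graph is ancestral and satisfies Assumption 1. Its nonadjacent pairs are $(k,k')$, $(F,u)$, and $(F,y)$ for $y\in Q\cup Y$. The first pair is separated by $Z$, and the others are separated by Lemma 1(c). Let $S$ be any separating set for one of these pairs.

- For $(k,k')$, the set $S$ contains the common parents $Z$ and misses the common children $Q\cup Y$.
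- For $(F,u)$, it contains $Z\cup\{k'\}$. It misses $Q\cup Y$, since otherwise $F\to k\leftrightarrow u$ is open.
- For $(F,y)$, it contains $\mathbf K$. It misses $Q$ or misses $Y$. Otherwise $u\in\mathsf{an}(S)$, and $F\to k\leftrightarrow u\leftrightarrow j\leftrightarrow y$ is open for any $j\in Q\cap S$.

Now fix a test of size $s$ with conditioning set $S$, and put $n=\binom p{d+1}$. For the answer to be yes, its variables must include $Z\cup\{k,k'\}$ or $Z\cup\{k',u\}$. This has probability at most $2\binom s{d+1}/n\le2^{s+1}/n$.

Given $Z,k,k',u$, the set $S$ contains at least $s-d-4$ nodes of $Q\cup Y$. It misses $Q$ or misses $Y$ with probability at most $2^{d+5-s}$. So we can take $\eta=2^{d+6}/n$ in (3). ■

**Proof of Theorem 4.**

*The source problem.* We are given disjoint sets $N_1,N_2$, positive integer weights $w_j$ on $N=N_1\cup N_2$, and positive integers $s_1,s_2$. Write $w(Q)=\sum_{j\in Q}w_j$. We are promised that exactly one pair $(b,Q)$ satisfies $Q\subseteq N_b$ and $w(Q)=s_b$. The task is to find $b$.

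An efficient algorithm for this task would solve every SUBSET SUM instance that has a unique solution. Let $s$ be the current goal. If an item has weight $s$, it completes the solution. Otherwise, discard the items heavier than $s$ and pick an item $i$. Run the algorithm on two copies of the other items, with goals $s$ and $s-w_i$. The answer tells whether $i$ is in the solution, and we repeat.

Valiant and Vazirani [1986] give a randomized polynomial-time map on formulas that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Moreover, SAT reduces to SUBSET SUM with the number of solutions preserved. For this, use the Tseitin encoding and then the reduction of Cormen et al. [2009, Section 34.5.5], in which the assignment determines the slack items. Since solutions can be checked, an efficient algorithm for the source problem gives $\mathrm{NP}=\mathrm{RP}$.

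*The covariance matrix.* Put $R=1+s_1+s_2+w(N)$ and $c_0=4R^5$. Let $g_j=(1,R)^\top$ for $j\in N_1$ and $g_j=(R,1)^\top$ for $j\in N_2$. Take independent $X_j\sim\mathcal N(0,w_j)$ for $j\in N$. Add two nodes $u_1,u_2$ with
$$\begin{pmatrix}X_{u_1}\\X_{u_2}\end{pmatrix}=\sum_{j\in N}g_jX_j+\xi,\qquad \xi\sim\mathcal N\big(0,\ c\mathbf 1\mathbf 1^\top+(R-1)\,\mathrm{diag}(s_1,s_2)\big),$$
where $\xi$ is independent of $X_N$ and $c\ge c_0$. Call the joint covariance matrix $\Sigma(c)$. It is positive definite, and it is computed without knowing $(b,Q)$. If $a$ is the indicator vector of $\{u_1,u_2\}$, then $\Sigma(c')-\Sigma(c)=(c'-c)aa^\top$.

By symmetry, we assume in the analysis that $b=1$. Put $P=N\setminus Q$.

*The zero pattern.* Let $\Theta_A=(\Sigma(c)_{A,A})^{-1}$ and $z=\Theta_Aa_A$. We claim the following for all $c\ge c_0$.

**(Z)** If $A\subseteq N$, then $\Theta_A$ is diagonal and $z=0$. Otherwise, all entries of $\Theta_A$ and $z$ are nonzero, except that $z_{u_2}=0$ when $A=P\cup\{u_1,u_2\}$.

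The first case is immediate. For the others, put $J=N\setminus A$ and $J_i=J\cap N_i$. The covariance of $(X_{u_1},X_{u_2})$ given $X_{A\cap N}$ is
$$\Gamma=c\mathbf 1\mathbf 1^\top+E,\qquad E=(R-1)\,\mathrm{diag}(s_1,s_2)+\sum_{j\in J}w_jg_jg_j^\top .$$
Suppose that $A$ contains $u_\ell$ but not the other new node. Up to sign, each off-diagonal entry of $\Theta_A$ and each entry of $z$ is $1/\Gamma_{\ell\ell}$ times $1$, $g_{j,\ell}$ or $g_{i,\ell}g_{j,\ell}$. All of these are nonzero.

Suppose that $A$ contains both new nodes. Up to sign, each off-diagonal entry of $\Theta_A$ is $f^\top\Gamma^{-1}f'$, where $f$ and $f'$ are among $(1,0)$, $(0,1)$, $(1,R)$ and $(R,1)$. We have
$$\det(\Gamma)\,f^\top\Gamma^{-1}f'=c\,(f_1-f_2)(f'_1-f'_2)+f^\top\mathrm{adj}(E)f'.$$
The first term has absolute value at least $c$. The entries of $E$ are less than $R^3$, so the second term has absolute value less than $4R^5$. Hence the sum is nonzero.

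It remains to examine $z$. We have $(z_{u_1},z_{u_2})^\top=\Gamma^{-1}\mathbf 1=\frac{R-1}{\det\Gamma}(h_2,h_1)^\top$, where
$$h_1=s_1-w(J_1)+Rw(J_2),\qquad h_2=s_2-w(J_2)+Rw(J_1).$$
Since $R>w(N)$, we have $h_i=0$ exactly when $J\subseteq N_i$ and $w(J)=s_i$. By the promise, this happens only for $i=1$ and $J=Q$.

For $j\in A\cap N_1$, the entry $z_j=-g_j^\top\Gamma^{-1}\mathbf 1$ is a nonzero multiple of
$$h_2+Rh_1=s_2+Rs_1+(R^2-1)w(J_2)>0.$$
The case $j\in A\cap N_2$ is symmetric. This proves (Z).

*The causal model.* Let $\mathcal G$ be the graph with edges
$$u_1\to u_2,\qquad u_1\leftarrow j\to u_2\ \ (j\in P),\qquad u_1\leftrightarrow j\leftrightarrow u_2\ \ (j\in Q).$$
We realize $\Sigma(c_0)$ on $\mathcal G$, with one latent variable for each bidirected edge. Define
$$e_1=X_{u_1}-\sum_{j\in P}g_{j,1}X_j,\qquad e_2=X_{u_2}-X_{u_1}-\sum_{j\in P}(g_{j,2}-g_{j,1})X_j .$$
The vector $(e_1,e_2,X_Q)$ is independent of $X_P$. Since $h_1=0$ at $J=Q$, we have $\mathrm{Cov}(e_1,e_2)=\Gamma_{12}-\Gamma_{11}=0$. For $j\in Q$, we have $\mathrm{Cov}(e_i,X_j)=\rho_iw_j$, where $\rho_1=1$ and $\rho_2=R-1$.

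The squared correlation of $e_i$ with $\sum_{j\in Q}X_j$ is $\tau_i=\rho_i^2s_1/\mathrm{Var}(e_i)$. These three variables have a positive definite covariance matrix, and $e_1,e_2$ are uncorrelated. Hence $\tau_1+\tau_2<1$. Choose $\theta_i>\tau_i$ with $\theta_1+\theta_2<1$.

Take independent latent variables $L_{ij}\sim\mathcal N(0,\theta_iw_j)$ for $i\in\{1,2\}$ and $j\in Q$, and set
$$X_j=L_{1j}+L_{2j}+\epsilon_j,\qquad e_i=\frac{\rho_i}{\theta_i}\sum_{j\in Q}L_{ij}+\epsilon_{u_i}.$$
Give the independent noise terms the positive variances $(1-\theta_1-\theta_2)w_j$ and $(1-\tau_i/\theta_i)\mathrm{Var}(e_i)$. This reproduces $\Sigma(c_0)$.

Now attach a new node $o$ to $\mathcal G$ by one edge with an arrowhead at $u_1$. Two nodes of $N\cup\{o\}$ are separated by $S$ exactly when $S$ misses $\{u_1,u_2\}$. The nodes $o$ and $u_2$ are separated exactly by $S=P\cup\{u_1\}$. All other pairs are adjacent. These separations are the zeros listed in (Z), with $z$ describing the pairs that contain $o$.

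*Part (i).* Output $\Sigma^{(1)}=\Sigma(c_0)$ and $\Sigma^{(2)}=\Sigma(c_0+1)$. The second matrix results from increasing the variance of $\epsilon_{u_1}$ by one. The $\mathcal I$-MAG is $\mathcal G$ together with $F\to u_1$. By the Sherman–Morrison formula,
$$\Delta_A=\frac{zz^\top}{1+a_A^\top z}.$$
By (Z) with $o=F$, the model is faithful. Its only target is $u_b$, so finding the target reveals $b$.

*Part (ii).* Start from the model for $\Sigma(c_0)$. Add a latent variable $L\sim\mathcal N(0,1)$ to the equation of $u_1$, and add an observed node $k$ with $X_k=L+\epsilon_k$. Let $\epsilon_k$ have variance $e$ in setting $e\in\{1,2\}$. The observed covariance matrices are
$$\Sigma^{(e)}=\begin{pmatrix}\Sigma(c_0+1)&a\\a^\top&1+e\end{pmatrix},$$
and they are computed without knowing $(b,Q)$. The $\mathcal I$-MAG is $\mathcal G$ together with $F\to k\leftrightarrow u_1$.

We check faithfulness. If $k\notin A$, then (Z) describes $\Theta^{(1)}_A$, and $\Delta_A=0$. If $k\in A$, the block of $\Theta_A^{(1)}$ on $A\setminus\{k\}$ is the inverse of the corresponding submatrix of $\Sigma(c_0+\frac12)$. The off-diagonal part of column $k$ is a nonzero multiple of the vector $z$ for $\Sigma(c_0+1)$ and $A\setminus\{k\}$. By (Z) with $o=k$, all independence tests agree with the graph.

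Also, when $k\in A$, the Sherman–Morrison formula shows that $[\Delta_A]_{v,v}$ is a positive multiple of $[\Theta^{(1)}_A]_{k,v}^2$. This agrees with the graph, because every path from $F$ to a node $v\ne k$ passes through the childless collider $k$.

The model is therefore faithful, with $\mathbf K=\{k\}$ and $\mathsf{ps}(k)=\{u_b\}$. Finding $\mathsf{ps}(k)$ reveals $b$. ■
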